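# Dequantizing hypercontractive nonconvex optimization with smoothing and annealing

Claude

*Autonomous unpublished manuscript*

## Abstract

Adiabatic quantum algorithms provably find global minima of some nonconvex functions in polynomial time. Herman et al. (2025) obtain such guarantees for $f=g+h$, where $g$ is convex and $h$ satisfies Gross's exponential moment condition in the quantum ground states of $g$. They propose this as a mechanism for exponential quantum advantage and leave open whether a classical algorithm can keep up.

We show that one can. Let $M$ be the constant in Gross's condition and $P$ the problem size. With $P^{O(1+\log M)}$ evaluations of $f$, a classical algorithm finds a point at least as good as a measurement of the final ground state. This is polynomial for bounded $M$ and quasi-polynomial for polynomial $M$. For bounded $M$, the algorithm also samples the ground state in total variation. The perturbation $h$ only has to be bounded and measurable. The algorithm anneals a smoothed version of $f$, and its progress is measured on the hidden convex part.

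## 1 Introduction

Global optimization of nonconvex functions is among the most frequently proposed applications of quantum computers. The task is to approximate

$$f^\star=\inf_{x\in\mathcal X}f(x),\qquad \mathcal X=[-1,1]^d, \tag{1}$$

from evaluations of $f$. The real-space adiabatic algorithm (RsAA) follows the ground state of $-\Delta+\lambda^2f$ as $\lambda$ grows from $0$ to $\lambda_{\max}$, and then measures the position. It is efficient when the spectral gap stays inverse-polynomial.

Herman et al. (2025) found a way to bound this gap for objectives with the hidden structure

$$f(x)=g(x)+h(x), \tag{2}$$

where $g$ is strongly convex and $h$ may create many local minima. The ground states of $g$ satisfy a log-Sobolev inequality. By a theorem of Gross (2025), this property, called *intrinsic hypercontractivity*, survives every perturbation with bounded exponential moments in those ground states. Herman et al. report that they know of no polynomial-time classical algorithm for the resulting functions. They also expect the separation to persist against simulated quantum annealing (see their Sections 1.2 and 1.3.4). This raises the question:

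> *Can Gross's condition on a perturbation of a convex function give an exponential quantum advantage?*

The explicit family with which they illustrate the mechanism reduces to approximately convex optimization (Section 6.3). The mechanism itself is much broader. It constrains $h$ only where the *quantum* ground states of $g$ live. In high dimension these can be nearly disjoint from the Gibbs measures that classical annealing follows (Section 5.3).

Our method resembles an idea of Vardhan and Stich (2022), developed for stochastic gradient descent on objectives of the form (2). They evaluate $f$ at randomly perturbed points, with a perturbation law that may depend on the iterate. They ask $h$ to be dominated only *after* this smoothing, and they measure progress on $g$, which the algorithm never sees. Like them, we measure progress on $g$. We anneal a path integral, which can be viewed as a smoothing whose perturbed points fall where Gross's condition applies.

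**Contributions.**

- We answer the question in the negative. A classical algorithm matches the solution quality of RsAA with $P^{O(1+\log M)}$ evaluations (Theorem 6.1). The quantum bound certified by Gross's theorem is $(PM)^{O(1)}$.
- For bounded $M$, the algorithm samples the final ground state measure in polynomial time (Theorem 6.2).
- For the explicit family of Herman et al., the degree of the polynomial is an absolute constant (Theorem 6.3).
- The algorithm is a form of simulated quantum annealing, so the expected separation from that method fails under Gross's condition (Section 7).

## 2 Related Works

**Quantum nonconvex optimization:** Leng, Zheng and Wu (2023) give evidence of quantum advantage on rotated separable functions. Herman et al. (2025) analyze this class rigorously and show that structure-aware classical algorithms solve it in polynomial time. They introduce the hypercontractive class to remove such structure. Braida, Bermot and Apers (2026) study adiabatic optimization of convex functions with a spike.

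**Approximately convex functions:** Random walks tolerate a uniform perturbation of size $\epsilon/d$ (Applegate and Kannan, 1991; Belloni et al., 2015), and Risteski and Li (2016) determine the admissible uniform level. Mangoubi and Vishnoi (2018) allow a relative error of order $1/d$. Li and Zhang (2022) give a polynomial quantum speedup in the uniform model. All these results need a pointwise bound on $h$ that shrinks with $d$. Gross's condition implies no such bound.

| Work | Condition on $h$ | Model | Cost |
|---|---|---|---|
| Belloni et al. (2015) | uniform error $O(\epsilon/d)$ | classical | polynomial |
| Mangoubi and Vishnoi (2018) | also relative error $O(1/d)$ | classical | polynomial |
| Herman et al. (2025), with Gross (2025) | Assumption 5.2 | quantum | $(PM)^{O(1)}$ |
| **This paper** | Assumption 5.2 | **classical** | $P^{O(1+\log M)}$ |

*Table 1: Global minimization of $g+h$ from function values, with $g$ convex and hidden.*

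**Dequantization:** Gapped adiabatic optimization cannot be simulated efficiently in general (Gilyén, Hastings and Vazirani, 2021; Zheng, 2026), so some structure must be used. Le Gall and Tamaki (2026) dequantize a different mechanism, the short-path algorithm. The closest technique to ours is that of Crosson and Harrow (2016). They analyze simulated quantum annealing for the Hamming weight with a spike by comparison with the chain without the spike. Here both parts of $f$ are unknown and have no symmetry.

**Functional inequalities:** Our mixing argument is a weak Poincaré inequality (Röckner and Wang, 2001; Andrieu et al., 2022). Huang et al. (2025) combine such inequalities with annealing. Lemma A.1 uses the semiboundedness argument of Federbush (1969) and adapts the hypercontractive mixing bound of Diaconis and Saloff-Coste (1996). The view of a path integral as a smoothing of the potential goes back to Feynman and Hibbs (1965).

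## 3 Notation

For bounded measurable $U\colon\mathcal X\to\mathbb R$, let $H_U=-\Delta+U$ with Dirichlet boundary conditions. Its eigenvalues are $E_0(U)<E_1(U)\le\cdots$, and $\psi_U>0$ is its normalized ground state. We write

$$\nu_U=\psi_U^2\,dx,\qquad \Theta_U(t)=\sum_{k\ge0}e^{-t(E_k(U)-E_0(U))},$$

and abbreviate $\nu^f_\lambda=\nu_{\lambda^2f}$ and $\nu^g_\lambda=\nu_{\lambda^2g}$. Cubes of other sizes reduce to $\mathcal X$ by rescaling $x$ and $\lambda$.

For $k>0$, put $\|u\|_{k,\nu}=(\mathbb E_\nu|u|^k)^{1/k}$. A probability measure $\nu$ satisfies $\mathrm{LSI}(c)$ if

$$\mathrm{Ent}_\nu(u^2)\le2c\,\mathbb E_\nu\|\nabla u\|^2$$

for all smooth $u$ with compact support in the interior of $\mathcal X$. Here $\mathrm{Ent}_\nu(v)=\mathbb E_\nu[v\ln v]-\mathbb E_\nu v\ln\mathbb E_\nu v$.

We count evaluations of $f$. In the real-number model, the remaining work is larger by a factor $O(d)$.

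## 4 Smoothed Annealing

**Standard approach.** Simulated annealing follows the densities proportional to $e^{-bf}$ as $b$ grows. Its analysis compares them with $e^{-bg}$. This requires control of $h$ under the Gibbs measures of $g$, which Gross's condition does not provide.

**Our approach.** The state is a cyclic list $X=(x_1,\dots,x_n)$, with $x_{n+1}=x_1$. It lies in $\Omega=(\mathcal X')^n$, where $\mathcal X'=e^{-\delta}\mathcal X$ is a slightly smaller cube. Define

$$\bar f(X)=\frac1n\sum_{i=1}^nf(x_i),\qquad Q(X)=\sum_{i=1}^n\|x_{i+1}-x_i\|^2 .$$

Let $\bar x$ be the mean of the points and $\mathcal U$ the empirical law of the perturbations $\bar x-x_i$. Then $\bar f(X)=\mathbb E_{u\sim\mathcal U}f(\bar x-u)$. So $\bar f$ is a smoothing of $f$ by a zero-mean distribution that is itself part of the state.

Smoothing preserves the hidden structure: $\bar f=\bar g+\bar h$, and $\bar g$ is convex. For $a,b\ge0$ we consider two probability densities on $\Omega$,

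$$\Pi^f_{a,b}\propto e^{-aQ-b\bar f},\qquad \Pi^g_{a,b}\propto e^{-aQ-b\bar g}.$$

The parameter $a$ sets the width of the smoothing and $b$ is the inverse temperature. The algorithm targets $\Pi^f_{a,b}$. The analysis measures progress under the log-concave density $\Pi^g_{a,b}$. The price of passing between them is

$$R_\theta(a,b)=\big\|e^{b\bar h}\big\|_{\theta,\Pi^g_{a,b}}\,\big\|e^{-b\bar h}\big\|_{1+\theta,\Pi^g_{a,b}},\qquad0<\theta\le1. \tag{3}$$

A bound on (3) plays the role that the bound on the smoothed gradient bias plays for Vardhan and Stich. Since $h$ need not be differentiable, we use Metropolis steps.

> **Algorithm 1 (Smoothed annealing).**
> **Input:** $n,\delta,r,m$ and a schedule $(a_j,b_j)_{j=1}^J$. Put $\Phi_j=a_jQ+b_j\bar f$.
>
> 1. Draw $X$ uniformly from $\Omega$.
> 2. For $j=1,\dots,J$, repeat the following step $m$ times. With probability $1/2$ do nothing. Otherwise:
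>    - draw $Z\in\mathbb R^{nd}$ with independent coordinates of density $r^{-1}\cos^2(\pi t/2r)$ on $[-r,r]$;
>    - obtain $Y$ by reflecting $X+Z$ into $\Omega$, coordinate by coordinate;
>    - set $X\leftarrow Y$ with probability $\min\{1,e^{\Phi_j(X)-\Phi_j(Y)}\}$.
> 3. Return $x_1$.

## 5 Setting and Assumptions

### 5.1 Main Assumptions

Fix an accuracy $\epsilon\in(0,1/2]$.

**Assumption 5.1 (Structure).** The objective has the form (2), with $g$ convex and $h$ measurable. The number $P\ge2$ is an upper bound on $d$, $\lambda_{\max}$, $\|g\|_\infty$, $\|h\|_\infty$ and $1/\epsilon$.

**Assumption 5.2 (Gross's condition).** There are constants $p>2$, $q>0$, $M\ge1$ and a $P$-Lipschitz function $\lambda\mapsto c_\lambda\in[1/P,P]$ with the following property. For every $\lambda\in[0,\lambda_{\max}]$, the measure $\nu^g_\lambda$ satisfies $\mathrm{LSI}(c_\lambda)$ and

$$\big\|e^{c_\lambda\lambda^2h}\big\|_{q,\nu^g_\lambda}\,\big\|e^{-c_\lambda\lambda^2h}\big\|_{p,\nu^g_\lambda}\le M. \tag{4}$$

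This is the hypothesis of Gross's theorem along the adiabatic path, in scale-free form and with his full range of exponents. The algorithm is given $P,p,q,M$ and $c_\lambda$. It has no separate access to $g$ or $h$.

**Remark 5.3.** If $g$ is $\mu$-strongly convex, one may take $c_\lambda=\min\{d,\,1/(\lambda\sqrt{2\mu})\}$. Indeed, $\nu^g_\lambda$ is then $1/c_\lambda$-strongly log-concave (Brascamp and Lieb, 1976; Andrews and Clutterbuck, 2011; compare Herman et al., 2025, Theorem 6.19). The requirements on $c_\lambda$ hold after replacing $P$ by a fixed power of $P$, so only (4) is a restriction.

### 5.2 Smoothing Schedule

Set

$$\theta=\min\Big\{\frac q{q+2},\frac{p-2}{p+2}\Big\},\qquad\ell_0=\frac{9\ln P}\theta .$$

Given $\ell\ge\ell_0$, we use

$$B=\lceil3\ell P^3\rceil,\quad\delta=B^{-8},\quad n=2B^{40},\quad r=n^{-3},\quad J=n^3. \tag{5}$$

The schedule follows the path

$$(a(s),b(s))=\begin{cases}\big((1+s)\,n/(4\ell c_0),\ 0\big),&-1\le s\le0,\\[2pt] \big(n/(4\ell c_s),\ \ell c_ss^2\big),&0\le s\le\lambda_{\max},\end{cases} \tag{6}$$

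in $J$ equal steps of $s$. We have not tried to optimize the exponents. The next lemma says that this smoothing controls $h$.

**Lemma 5.4.** *Under Assumptions 5.1 and 5.2, $R_\theta(a(s),b(s))\le9^{1/\theta}M^\ell$ for all $s\in[-1,\lambda_{\max}]$.*

### 5.3 Illustrative Example

Let $d$ be even, $x=(y,z)$ with $y,z\in\mathbb R^{d/2}$, and $K=700$. Take

$$g(x)=\|y\|^2+K^2\|z\|^2,\qquad S=\{\|z\|\le2\|y\|/K\}.$$

Let $h$ be any measurable function with $|h|\le\frac18\|y\|^2\mathbf 1_S$. Appendix C shows that Assumption 5.2 holds with $p=q=4$ and $M=\sqrt2$, for every $d$ and $\lambda_{\max}$.

On $S$, the perturbation can be as large as $g/40$ and can oscillate arbitrarily. At low temperature and in high dimension, the Gibbs measure of $g$ concentrates near $\|z\|=\|y\|/K$, which is inside $S$. The relative error there is constant, far above the levels covered by the earlier classical results in Table 1. For large $\lambda$, the ground states concentrate near $\|z\|=\|y\|/\sqrt K$, which is outside $S$.

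## 6 Convergence Analysis

All proofs are in Appendix B.

### 6.1 Global Optimization

**Theorem 6.1.** *Let Assumptions 5.1 and 5.2 hold, and let*

$$y_\epsilon=\min\{y:\ \nu^f_{\lambda_{\max}}(f\le y)\ge\epsilon\}.$$

*There is a constant $C=C(p,q)$ such that independent runs of Algorithm 1, with at most*

$$P^{\,C(1+\ln M)}$$

*evaluations of $f$ in total, find a point $\hat x$ with $f(\hat x)\le y_\epsilon$ with probability at least $1-\epsilon$.*

So every function value that a measurement of the final ground state reaches with probability $\epsilon$ is reached classically with probability $1-\epsilon$.

### 6.2 Sampling the Ground State

**Theorem 6.2.** *Let Assumptions 5.1 and 5.2 hold. There is a constant $C=C(p,q,M)$ such that one run of Algorithm 1, with at most $P^C$ evaluations, returns a point whose law is within total variation distance $\epsilon$ of $\nu^f_{\lambda_{\max}}$.*

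For bounded $M$, the whole output distribution of the ideal adiabatic algorithm can therefore be reproduced classically.

### 6.3 Convergence under Growth Conditions

The explicit family of Herman et al. has $g$ $\mu$-strongly convex and, measuring distances from its minimizer $x^\star$,

$$g(x)-g^\star\ge C_1\|x-x^\star\|^{2k},\qquad|h(x)|\le\frac{C_2}d\|x-x^\star\|^{k+1},\qquad k\ge1,$$

where $g^\star=\inf g$. Take the geometric mean of the first bound and $g-g^\star\ge\frac\mu2\|x-x^\star\|^2$. This gives

$$|h|\le\frac\sigma d\,(g-g^\star) \tag{7}$$

with $\sigma=C_2\sqrt{2/(\mu C_1)}$. Under (7), no smoothing is needed.

**Theorem 6.3.** *Let Assumption 5.1 and (7) hold, with $d\ge4\sigma$. Then Algorithm 1 with $n=1$ finds $\hat x$ with $f(\hat x)\le f^\star+\epsilon$, with probability at least $4/5$, using $e^{O(\sigma)}P^{O(1)}$ evaluations. The implied constants are absolute.*

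Polynomial solvability under conditions like (7) is essentially known (Belloni et al., 2015; Mangoubi and Vishnoi, 2018). We include the short proof because it shows that this family also gives no polynomial separation of unbounded degree.

### 6.4 Discussion of Results

Theorem 6.1 gives an $\epsilon$-minimizer whenever the final ground state does. For example, suppose that $f$ is $L$-Lipschitz with $L\ge1$, and that $\lambda=\lambda_{\max}\ge26Ld\epsilon^{-3/2}$. Test $H_{\lambda^2f}$ with the first Dirichlet eigenfunction of a subcube of half-width $w=\epsilon/(8L\sqrt d)$ that contains a minimizer. This yields

$$\mathbb E_{\nu^f_\lambda}f\le\frac{E_0(\lambda^2f)}{\lambda^2}\le f^\star+2Lw\sqrt d+\frac{\pi^2d}{4w^2\lambda^2}\le f^\star+\frac\epsilon2 .$$

By Markov's inequality, $y_\epsilon\le f^\star+\epsilon$.

The proofs of Theorems 6.1 and 6.2 treat each stage separately. They remain valid if the decomposition (2) depends on $\lambda$.

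## 7 Connection to the Adiabatic Algorithm

Rescaling the metric so that the log-Sobolev constant is one turns Theorem 2.2 of Gross (2025) into the following statement.

**Theorem 7.1 (Gross).** *Suppose that $\nu^g_\lambda$ satisfies $\mathrm{LSI}(c_\lambda)$ and that (4) holds with $p>2$ and $q>0$. Then*

$$E_1(\lambda^2f)-E_0(\lambda^2f)\ge\frac1{c_\lambda\,\alpha M^\beta},$$

*where $\alpha$ and $\beta$ depend only on $p$ and $q$.*

For Lipschitz $f$, the query complexity of RsAA is polynomial in $P$ and the inverse gap (Herman et al., 2025, Theorem 1.4). For fixed $p,q$, the certified quantum cost is thus $(PM)^{O(1)}$. The classical cost in Theorem 6.1 is at most $\exp(O(\ln^2(PM)))$, and it is polynomial when $M$ is bounded.

For $s=\lambda\ge0$, the density $\Pi^f_{a(s),b(s)}$ is the discretized path integral of $e^{-TH_{\lambda^2f}}$ with $T=\ell c_\lambda$. Algorithm 1 is therefore simulated quantum annealing with a particular choice of imaginary time. The effect of $h$ grows like $M^\ell$, so $\ell$ must be small. On the other hand, $\ell$ must be large enough to suppress the excited states of $g$. Hypercontractivity shows that $\ell=O(\ln P)$ is enough (Lemma A.1).

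This does not contradict exponential lower bounds on relaxation times. Those concern the worst initial distribution, which may sit in a trap of tiny mass. Each stage of annealing starts close to a distribution of bounded density with respect to its target.

## 8 Discussion and Outlook

Gross's condition with fixed exponents and polynomial $M$ does not yield an exponential quantum advantage for perturbations of a convex function. Smoothing places the classical queries where the condition applies, and the hidden convex part then drives convergence.

Three questions remain. First, the exponent in Theorem 6.1 grows with $\ln M$, and we do not know whether a classical bound $(PM)^{O(1)}$ holds. Second, our polynomials have very large degree, so substantial polynomial quantum speedups are not excluded. Third, Gross's theorem also applies to nonconvex $g$ with hypercontractive ground states. We use convexity only to apply Lemma A.3, and any substitute for that lemma would extend the results.

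## References

- B. Andrews and J. Clutterbuck. Proof of the fundamental gap conjecture. *J. Amer. Math. Soc.*, 2011.
- C. Andrieu, A. Lee, S. Power and A. Q. Wang. Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC. *Ann. Statist.*, 2022.
- D. Applegate and R. Kannan. Sampling and integration of near log-concave functions. *STOC*, 1991.
- D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- A. Belloni, T. Liang, H. Narayanan and A. Rakhlin. Escaping the local minima via simulated annealing: Optimization of approximately convex functions. *COLT*, 2015.
- A. Braida, E. Bermot and S. Apers. Log-concavity and tunneling: adiabatic quantum optimization for convex functions (with a spike). arXiv:2606.23614, 2026.
- H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
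- E. Crosson and A. W. Harrow. Simulated quantum annealing can be exponentially faster than classical simulated annealing. *FOCS*, 2016.
- E. B. Davies. *Heat Kernels and Spectral Theory*. Cambridge University Press, 1989.
- P. Diaconis and L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.*, 1996.
- P. Federbush. Partially alternate derivation of a result of Nelson. *J. Math. Phys.*, 1969.
- R. P. Feynman and A. R. Hibbs. *Quantum Mechanics and Path Integrals*. McGraw-Hill, 1965.
- A. Gilyén, M. B. Hastings and U. Vazirani. (Sub)exponential advantage of adiabatic quantum computation with no sign problem. *STOC*, 2021.
- L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 1975.
- L. Gross. Invariance of intrinsic hypercontractivity under perturbation of Schrödinger operators. arXiv:2412.20282, version of May 2025.
- D. Herman, G. Ozgul, A. Apte, J. L. Kim, A. Prakash, J. Shen and S. Chakrabarti. Mechanisms for quantum advantage in global optimization of nonconvex functions. arXiv:2510.03385, 2025.
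- B. Huang, S. Mohanty, A. Rajaraman and D. X. Wu. Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses. *STOC*, 2025.
- F. Le Gall and S. Tamaki. Dequantizing short-path quantum algorithms. arXiv:2604.12131, 2026.
- J. Leng, Y. Zheng and X. Wu. A quantum-classical performance separation in nonconvex optimization. arXiv:2311.00811, 2023.
- T. Li and R. Zhang. Quantum speedups of optimizing approximately convex functions with applications to logarithmic regret stochastic convex bandits. *NeurIPS*, 2022.
- O. Mangoubi and N. K. Vishnoi. Convex optimization with unbounded nonconvex oracles using simulated annealing. *COLT*, 2018.
- A. Risteski and Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. *NeurIPS*, 2016.
- M. Röckner and F.-Y. Wang. Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *J. Funct. Anal.*, 2001.
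- H. Vardhan and S. U. Stich. Tackling benign nonconvexity with smoothing and stochastic gradients. arXiv:2202.09052, 2022.
- Y. Zheng. Vanilla adiabatic quantum optimization can have subexponential advantage. arXiv:2611.24035, 2026.

## A Additional Technical Tools

We use the following standard facts (Davies, 1989; Bakry, Gentil and Ledoux, 2014).

- **Ground state transform.** Let $A=H_U-E_0(U)$. Then $\mathsf S_tu=\psi_U^{-1}e^{-tA}(\psi_Uu)$ is a symmetric Markov semigroup on $L^2(\nu_U)$. Its Dirichlet form is $\langle u\psi_U,A\,u\psi_U\rangle=\mathbb E_{\nu_U}\|\nabla u\|^2$.
- **Hypercontractivity** (Gross, 1975). If $\nu_U$ satisfies $\mathrm{LSI}(c)$, the inequality extends to the form domain, and $\|\mathsf S_tu\|_2\le\|u\|_{1+e^{-2t/c}}$.
- **Poincaré inequalities.** A $\kappa$-strongly log-concave measure on a convex set satisfies $\mathrm{Var}(u)\le\kappa^{-1}\mathbb E\|\nabla u\|^2$. Multiplying the density by $e^W$ multiplies this constant by at most $e^{\sup W-\inf W}$.

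Operator inequalities are meant as quadratic forms. By the min-max principle, they order eigenvalues and hence heat traces.

### A.1 On Hypercontractive Ground States

**Lemma A.1.** *Let $P\ge2$, $d\le P$ and $\|U\|_\infty\le P^3$. Suppose that $\nu=\nu_U$ satisfies $\mathrm{LSI}(c)$ with $c\in[1/P,P]$, and put $A=H_U-E_0(U)$. Then:*

1. *$W\le2cA+\ln\mathbb E_\nu e^W$ for every bounded measurable $W$.*
2. *$\Theta_U(t)\le2$ for all $t\ge9c\ln P$.*

*Proof.* If $\mathbb E_\nu u^2=1$, the entropy inequality gives $\mathbb E_\nu[Wu^2]\le\mathrm{Ent}_\nu(u^2)+\ln\mathbb E_\nu e^W$. Applying $\mathrm{LSI}(c)$ proves the first claim.

For the second claim we start from a crude bound. The Dirichlet eigenvalues of $-\Delta$ are $\frac{\pi^2}4\sum_ik_i^2$ with integers $k_i\ge1$. Adding $U$ moves each by at most $P^3$. Since $\frac{\pi^2}4(k^2-1)\ge k-1$,

$$\Theta_U(c)\le e^{2cP^3}(1-e^{-c})^{-d}\le e^{2cP^3}(1+1/c)^d\le e^{3P^4}.$$

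Let $\rho_t^x$ be the transition density of $\mathsf S_t$ from $x$, relative to $\nu$. Then $\|\rho^x_t\|_1=1$ and $\Theta_U(2t)=\int\|\rho^x_t\|_2^2\,d\nu(x)$.

For $t\ge c$, put $\eta=e^{-(t-c)/c}$ and $\gamma=2\eta/(1+\eta)\le1$. Hypercontractivity and interpolation between $L^1$ and $L^2$ give

$$\|\rho^x_{t/2}\|_2=\|\mathsf S_{(t-c)/2}\,\rho^x_{c/2}\|_2\le\|\rho^x_{c/2}\|_{1+\eta}\le\|\rho^x_{c/2}\|_2^{\gamma}.$$

Square, integrate over $x$ and apply Jensen's inequality. This yields $\Theta_U(t)\le\Theta_U(c)^\gamma$, so

$$\ln\Theta_U(t)\le6e\,P^4e^{-t/c}.$$

For $t\ge9c\ln P$, the right side is at most $6e/32<\ln2$. ∎

### A.2 Discretization for Bounded Potentials

Let $\tau=T/n$ and $k_\tau(z)=(4\pi\tau)^{-d/2}e^{-\|z\|^2/4\tau}$. For measurable $S\subseteq\mathcal X$, define

$$Z(U;S)=\int_\Omega\mathbf 1_S(x_1)\prod_{i=1}^nk_\tau(x_{i+1}-x_i)\,e^{-\tau U(x_i)}\,dX,\qquad Z(U)=Z(U;\mathcal X).$$

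**Lemma A.2.** *Let $B\ge16$ be an integer, $\delta=B^{-8}$ and $n=2B^{40}$. If $d\le B$, $0<T\le B$ and $\|U\|_\infty\le B$, then*

$$Z(U)\le e^{1/B}\,\mathrm{Tr}\,e^{-TH_U},\qquad Z(U;S)\ge e^{-TE_0(U)}\big(\nu_U(S)-1/B\big).$$

*Proof.* Write $E_k=E_k(U)$ and $\psi=\psi_U$, and note that $\tau\le B^{-39}$. Let $\mathsf K$ be the operator on $L^2(\mathcal X)$ with kernel $e^{-\tau U(x)/2}k_\tau(x-y)e^{-\tau U(y)/2}$ on $\mathcal X'\times\mathcal X'$, and zero elsewhere. It is positive semidefinite, and

$$Z(U)=\mathrm{Tr}\,\mathsf K^n,\qquad Z(U;S)=\|\mathbf 1_S\mathsf K^{n/2}\|_{\rm HS}^2 .$$

*Step 1: the boundary.* Let $D=H_0$ be the Dirichlet Laplacian. The kernel of $e^{-\tau D}$ equals $k_\tau(x-y)$ times the probability that the Brownian bridge from $x$ to $y$ stays inside $\mathcal X$.

For $x,y\in\mathcal X'$, the segment $[x,y]$ is at distance at least $\delta/2$ from the boundary. By the reflection principle, the exit probability is at most

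$$2d\,e^{-\delta^2/4\tau}\le64\,d\,\tau^2\delta^{-4}=:\zeta\le\tfrac12 .$$

So the kernel of $\mathsf K$ is pointwise at most $e^{2\zeta}$ times that of $\mathsf K_D=e^{-\tau U/2}e^{-\tau D}e^{-\tau U/2}$. Both kernels are nonnegative. Hence $\|\mathsf K\|\le e^{2\zeta}\|\mathsf K_D\|$ and $\mathrm{Tr}\,\mathsf K^n\le e^{2n\zeta}\,\mathrm{Tr}\,\mathsf K_D^n$.

*Step 2: upper bounds.* The operator $\mathsf K_D$ has the same eigenvalues as $\mathsf K'=e^{-\tau D/2}e^{-\tau U}e^{-\tau D/2}$.

Let $v$ be a unit vector such that $w=e^{-\tau D/2}v$ is orthogonal to the eigenfunctions of $H_U$ with indices $0,\dots,k-1$. Then $-\langle w,Uw\rangle\le\langle w,(D-E_k)w\rangle$. Using $e^{-\tau U}\le1-\tau U+\tau^2B^2$ and then $1+t\le e^t$, we get

$$\langle v,\mathsf K'v\rangle\le\big\langle v,\,e^{-\tau D}(1+\tau D-\tau E_k+\tau^2B^2)\,v\big\rangle\le e^{-\tau E_k+\tau^2B^2}.$$

We imposed $k$ linear conditions on $v$, so this bounds the $(k+1)$-st largest eigenvalue of $\mathsf K'$. With $\xi_1=2n\zeta+T\tau B^2\le129B^{-5}$, it follows that

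$$\mathrm{Tr}\,\mathsf K^n\le e^{\xi_1}\,\mathrm{Tr}\,e^{-TH_U},\qquad\|\mathsf K\|\le e^{-\tau E_0+\xi_1/n}. \tag{8}$$

This proves the first claim.

*Step 3: a test vector.* Extend $\psi$ by zero. It satisfies $\|\nabla\psi\|^2\le\pi^2d/4+2B\le5B$. The dilation $\phi(x)=e^{\delta d/2}\psi(e^\delta x)$ is a unit vector supported in $\mathcal X'$. Dilations form a unitary group with generator $x\cdot\nabla+d/2$, so

$$\|\phi-\psi\|\le\delta\big(\sqrt d\,\|\nabla\psi\|+d/2\big)\le3\delta B .$$

Also $\|\nabla\phi\|^2=e^{2\delta}\|\nabla\psi\|^2$. Together these give $\|\nabla\phi\|^2+\langle\phi,U\phi\rangle\le E_0+21\delta B^2$.

Now let $v=e^{\tau U/2}\phi/\|e^{\tau U/2}\phi\|$, so that $\|v-\phi\|\le2\tau B$. By Jensen's inequality in Fourier space,

$$\langle v,\mathsf Kv\rangle=\frac{\langle\phi,k_\tau*\phi\rangle}{\langle\phi,e^{\tau U}\phi\rangle}\ge\frac{e^{-\tau\|\nabla\phi\|^2}}{1+\tau\langle\phi,U\phi\rangle+\tau^2B^2}\ge e^{-\tau E_0-\xi_2/n},$$

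where $\xi_2=21T\delta B^2+T\tau B^2\le22B^{-5}$.

*Step 4: lower bound.* Put $\hat{\mathsf K}=e^{\tau E_0-\xi_1/n}\mathsf K$. By (8), $0\le\hat{\mathsf K}\le I$. So $v'=\hat{\mathsf K}^{n/2}v$ has norm at most one. By Jensen's inequality,

$$\langle v,v'\rangle\ge\langle v,\hat{\mathsf K}v\rangle^{n/2}\ge e^{-(\xi_1+\xi_2)/2}.$$

Therefore $\|v'-v\|^2\le\xi_1+\xi_2$, and

$$\|v'-\psi\|\le\sqrt{151}\,B^{-5/2}+2\tau B+3\delta B\le\frac1{2B}.$$

Finally,

$$Z(U;S)\ge\|\mathbf 1_S\mathsf K^{n/2}v\|^2\ge e^{-TE_0}\|\mathbf 1_Sv'\|^2\ge e^{-TE_0}\big(\nu_U(S)-2\|v'-\psi\|\big).\qquad∎$$

### A.3 On the Convex Part

Let $N=nd$, and let $\omega(X,Y)$ be the proposal density of Algorithm 1. It is symmetric, because the density of each coordinate of $Z$ is even. The lazy Metropolis chain for a density $\Pi$ is reversible, has spectrum in $[0,1]$, and has Dirichlet form

$$\mathcal E_\Pi(u)=\frac14\iint\big(u(X)-u(Y)\big)^2\min\{\Pi(X),\Pi(Y)\}\,\omega(X,Y)\,dX\,dY. \tag{9}$$

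**Lemma A.3.** *Let $0<r\le1$ and $\Pi\propto e^{-G}$ on $\Omega$, with $G$ convex and $1/(r\sqrt N)$-Lipschitz. Then every bounded measurable $u$ satisfies*

$$\mathrm{Var}_\Pi(u)\le400\,Nr^{-2}\,\mathcal E_\Pi(u).$$

*Proof.* The function $G+\|X\|^2/N$ is $2/N$-strongly convex, and $0\le\|X\|^2/N\le1$. So $\Pi$ has Poincaré constant at most $eN/2$.

Let $Y$ be the proposal from $X$. Put $\tilde u(X)=\mathbb E\,u(Y)$ and $\Gamma(X)=\mathbb E(u(Y)-u(X))^2$. By Jensen's inequality, $(u-\tilde u)^2\le\Gamma$.

Let $\mathsf s(Z)$ be the gradient of the log-density of $Z$. Its coordinates are independent, with mean zero and variance $\pi^2/r^2$. Differentiating the convolution gives $\nabla\tilde u(X)=-\mathbb E[(u(Y)-u(X))\,\mathsf s(Z)]$. Cauchy–Schwarz along any unit direction then yields $\|\nabla\tilde u\|^2\le\pi^2r^{-2}\Gamma$. Hence

$$\mathrm{Var}_\Pi(u)\le2\,\mathrm{Var}_\Pi(\tilde u)+2\,\mathbb E_\Pi(u-\tilde u)^2\le\big(e\pi^2Nr^{-2}+2\big)\,\mathbb E_\Pi\Gamma .$$

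Since $\|Y-X\|\le r\sqrt N$, we have $\Pi(Y)\ge\Pi(X)/e$. Thus $\mathbb E_\Pi\Gamma\le4e\,\mathcal E_\Pi(u)$, and the claim follows. ∎

## B Deferred Proofs

### B.1 Progress in One Stage

**Lemma B.1.** *Let $g$ be convex, $0<\theta\le1$, $0<r\le1$ and $\Phi_0=0$. Suppose that for each $j=1,\dots,J$:*

1. *$\|\Phi_j-\Phi_{j-1}\|_\infty\le1/2$;*
2. *$a_jQ+b_j\bar g$ is $1/(r\sqrt N)$-Lipschitz on $\Omega$;*
3. *$R_\theta(a_j,b_j)\le R$.*

*Then the total variation distance between the law of the final state of Algorithm 1 and $\Pi^f_{a_J,b_J}$ is at most*

$$60\,J\,R^2\sqrt N\,r^{-1}\,m^{-\theta^2/4}.$$

*Proof.* Markov kernels contract total variation. So it suffices to bound the error of stage $j$ when it starts exactly from the previous target, and then to sum over $j$. Write $\Pi^f$ and $\Pi^g$ for the two densities at stage $j$.

*The density ratio.* Put $W=b_j\bar h$ and $w=\Pi^f/\Pi^g=e^{-W}/\mathbb E_{\Pi^g}e^{-W}$. All norms in this proof are taken under $\Pi^g$. Jensen's inequality gives

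$$\|e^W\|_\theta^{-1}\le\mathbb E_{\Pi^g}e^{-W}\le\|e^{-W}\|_{1+\theta}.$$

Hence $R\ge1$ and

$$\|w\|_{1+\theta}\le R,\qquad\|1/w\|_\theta\le R. \tag{10}$$

*The chain for $f$.* By condition 1, the initial density $u_0$ relative to $\Pi^f$ is at most $e<3$. Let $\mathsf M$ be the transition operator. By reversibility, the density after $m$ steps is $u=\mathsf M^mu_0$, which takes values in $[0,3]$. Since $(1-t)t^{2m}\le1/m$ on $[0,1]$,

$$\mathcal E_{\Pi^f}(u)\le\frac{\mathbb E_{\Pi^f}u_0^2}m\le\frac3m .$$

*Progress on $g$.* Split the integral (9) for $\Pi^g$ according to whether $w\ge m^{-1/2}$ at both endpoints. By (10) and Markov's inequality,

$$\mathcal E_{\Pi^g}(u)\le\sqrt m\,\mathcal E_{\Pi^f}(u)+\tfrac92\,\Pi^g\big(w<m^{-1/2}\big)\le3m^{-1/2}+\tfrac92R^\theta m^{-\theta/2}\le9R\,m^{-\theta/2}.$$

Put $v=\mathrm{Var}_{\Pi^g}(u)/9\le1$. Lemma A.3 gives $v\le400Nr^{-2}R\,m^{-\theta/2}$.

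*Return to $f$.* Let $\bar u=\mathbb E_{\Pi^g}u$ and $k=(1+\theta)/\theta\ge2$. Since $|u-\bar u|\le3$, we have $\|u-\bar u\|_k\le3v^{1/k}\le3v^{\theta/2}$. Using $\mathbb E_{\Pi^f}u=1$, Hölder's inequality and (10), the error of the stage is

$$\tfrac12\mathbb E_{\Pi^f}|u-1|\le\mathbb E_{\Pi^f}|u-\bar u|\le\|w\|_{1+\theta}\|u-\bar u\|_k\le3Rv^{\theta/2}\le60R^2\sqrt N\,r^{-1}m^{-\theta^2/4}.\qquad∎$$

### B.2 Smoothing Controls the Perturbation (Proof of Lemma 5.4)

For $s\le0$ we have $b(s)=0$, so $R_\theta=1$. Fix $s=\lambda\ge0$ and write

$$c=c_\lambda,\quad T=\ell c,\quad V=\lambda^2h,\quad A=H_{\lambda^2g}-E_0(\lambda^2g).$$

Let $\kappa_+=\ln\|e^{cV}\|_{q,\nu^g_\lambda}$ and $\kappa_-=\ln\|e^{-cV}\|_{p,\nu^g_\lambda}$. By (4), $\kappa_++\kappa_-\le\ln M$.

Apply Lemma A.1(1) to $W=qcV$ and to $W=-pcV$. This gives

$$V\le\frac2qA+\frac{\kappa_+}c,\qquad-V\le\frac2pA+\frac{\kappa_-}c .$$

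Our choice of $\theta$ ensures that $2\theta/q\le1-\theta$ and $2(1+\theta)/p\le1-\theta$. Since $A\ge0$, we obtain, for $0\le t\le1+\theta$,

$$A-\theta V\ge\theta A-\frac{\theta\kappa_+}c,\qquad A+tV\ge\theta A-\frac{t\kappa_-}c .$$

We have $\theta T\ge9c\ln P$, so Lemma A.1(2) gives $\mathrm{Tr}\,e^{-\theta TA}\le2$. Therefore

$$\mathrm{Tr}\,e^{-T(A-\theta V)}\le2e^{\theta\ell\kappa_+},\qquad\mathrm{Tr}\,e^{-T(A+tV)}\le2e^{t\ell\kappa_-}. \tag{11}$$

The schedule has $a=1/(4\tau)$ and $b=T\lambda^2$. Thus $\Pi^g_{a,b}$ is the normalized integrand of $Z(\lambda^2g)$. For $|t|\le2$ we have $\|\lambda^2g+tV\|_\infty\le3P^3\le B$, and also $T\le B$. Lemma A.2 yields

$$\mathbb E_{\Pi^g_{a,b}}e^{-tb\bar h}=\frac{Z(\lambda^2g+tV)}{Z(\lambda^2g)}\le\frac{e^{1/B}}{1-1/B}\,\mathrm{Tr}\,e^{-T(A+tV)}\le\frac32\,\mathrm{Tr}\,e^{-T(A+tV)}.$$

Take $t=-\theta$ and $t=1+\theta$, and use (11):

$$R_\theta(a,b)\le3^{1/\theta}e^{\ell\kappa_+}\cdot3^{1/(1+\theta)}e^{\ell\kappa_-}\le9^{1/\theta}M^\ell .\qquad∎$$

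We record one more consequence. Testing $H_{\lambda^2f}$ with $\psi_{\lambda^2g}$ and applying Jensen's inequality gives

$$E_0(\lambda^2f)-E_0(\lambda^2g)\le\mathbb E_{\nu^g_\lambda}V\le\kappa_+/c .$$

Together with (11) for $t=1$, this shows that for every $\ell\ge\ell_0$,

$$\Theta_{\lambda^2f}(\ell c_\lambda)\le2M^\ell. \tag{12}$$

### B.3 Global Optimization (Proof of Theorem 6.1)

We first prove an extended statement, which is also used for Theorem 6.2.

**Extended Theorem B.2.** *Let Assumptions 5.1 and 5.2 hold, $\ell\ge\ell_0$ and $\eta\in(0,1)$. Put $R=9^{1/\theta}M^\ell$. Run Algorithm 1 with (5), (6) and*

$$m=\big\lceil(60\,n^7R^2/\eta)^{4/\theta^2}\big\rceil .$$

*It uses at most $2n^4m$ evaluations. With $\lambda=\lambda_{\max}$, its output satisfies, for every measurable $S$,*

$$\Pr[x_1\in S]\ge\frac{e^{-1/B}\big(\nu^f_\lambda(S)-1/B\big)}{\Theta_{\lambda^2f}(\ell c_\lambda)}-\eta . \tag{13}$$

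*Proof.* We check the three conditions of Lemma B.1.

*Condition 1.* By the assumptions on $c_\lambda$, the function $a(s)$ is $nB$-Lipschitz and $b(s)$ is $B$-Lipschitz. On $\Omega$ we have $0\le Q\le4nB$ and $|\bar f|\le B$. One step changes $s$ by at most $B/n^3$. So it changes $\Phi$ by at most $5B^3/n\le1/2$.

*Condition 2.* We have $a\le nB$, $b\le B$ and $\|\nabla Q\|\le8\sqrt{nd}$. The convex function $g$ is bounded by $P$, and $\mathcal X'$ is at distance at least $\delta/2$ from $\partial\mathcal X$. So $g$ is $4P/\delta$-Lipschitz on $\mathcal X'$, and the same bound holds for $\bar g$ on $\Omega$. The Lipschitz constant of $aQ+b\bar g$ is therefore at most

$$8(nB)^{3/2}+B^{10}\le n^2\le1/(r\sqrt N).$$

*Condition 3* is Lemma 5.4.

Since $J\sqrt N/r\le n^7$, the final state is within distance $\eta$ of the last target. Under that target, $x_1\in S$ has probability $Z(\lambda^2f;S)/Z(\lambda^2f)$. Lemma A.2 now gives (13). ∎

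*Proof of Theorem 6.1.* Take $\ell=\ell_0$, $\eta=\epsilon/(12M^\ell)$ and $S=\{f\le y_\epsilon\}$. Note that $1/B\le\min\{\epsilon/4,1/16\}$. By (12) and (13), one run lands in $S$ with probability at least

$$\frac{e^{-1/16}\cdot\frac34\epsilon}{2M^\ell}-\frac\epsilon{12M^\ell}\ge\frac\epsilon{4M^\ell}.$$

Perform $\lceil4M^\ell\epsilon^{-1}\ln(1/\epsilon)\rceil$ independent runs and return the output with the smallest value of $f$. The failure probability is at most $\epsilon$.

For fixed $\theta$, the total cost is polynomial in $P$ and in $M^{\ell_0}=P^{9\ln M/\theta}$. This is the claimed bound. ∎

### B.4 Sampling (Proof of Theorem 6.2)

Let $\lambda=\lambda_{\max}$, and let $\alpha,\beta$ be the constants of Theorem 7.1. Take

$$\ell=\ell_0+\alpha M^\beta\ln\big(8M^{\ell_0}/\epsilon\big),\qquad\eta=\epsilon/4 .$$

By Theorem 7.1 and (12),

$$\Theta_{\lambda^2f}(\ell c_\lambda)-1\le e^{-(\ell-\ell_0)/(\alpha M^\beta)}\,\Theta_{\lambda^2f}(\ell_0c_\lambda)\le\epsilon/4 .$$

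Since $1/B\le\epsilon/4$, inequality (13) gives $\Pr[x_1\in S]\ge\nu^f_\lambda(S)-\epsilon$ for all measurable $S$. This is the total variation bound.

For fixed $p,q,M$ we have $\ell=O(\ln P)$. So $n$, $R$ and $m$ are polynomial in $P$. ∎

### B.5 Growth Conditions (Proof of Theorem 6.3)

Take $n=1$, $a_j=0$ and $b_{\max}=40d/\epsilon$. Raise $b$ from $0$ to $b_{\max}$ in $J=\lceil4Pb_{\max}\rceil$ equal steps, and put

$$\delta=\frac1{2Pb_{\max}},\qquad r=\frac\delta{4Pb_{\max}\sqrt d}.$$

Conditions 1 and 2 of Lemma B.1 hold, because $|f|\le2P$ and $g$ is $4P/\delta$-Lipschitz on $\mathcal X'$.

Let $x'$ minimize $g$ on $\mathcal X'$, with value $g'$. Convexity gives $g(e^{-\delta}x)\le g(x)+2P\delta$. Hence $b(g'-g^\star)\le1$ for $b\le b_{\max}$.

For $0\le t\le1/2$, convexity also gives

$$g\big(x'+(1-t)(x-x')\big)-g'\le(1-t)\big(g(x)-g'\big).$$

A change of variables then shows that $\int_{\mathcal X'}e^{-(1-t)b(g-g')}\le(1-t)^{-d}\int_{\mathcal X'}e^{-b(g-g')}$. Therefore

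$$\mathbb E_{\Pi^g_{0,b}}e^{tb(g-g^\star)}\le e^t(1-t)^{-d}\le e^{3td}. \tag{14}$$

With $t=2\sigma/d$, (7) and (14) give $\mathbb E_{\Pi^g_{0,b}}e^{2b|h|}\le e^{6\sigma}$. So $R_1(0,b)\le e^{6\sigma}$. By Lemma B.1, $m=e^{O(\sigma)}P^{O(1)}$ steps per stage bring the output within distance $1/10$ of $\Pi^f_{0,b_{\max}}$.

By (7) and $d\ge4\sigma$, we have $f^\star=g^\star$, and $f>f^\star+\epsilon$ implies $g-g^\star>\epsilon/2$. By (14) with $t=1/2$, the latter event has probability at most $e^{-17d/2}$ under $\Pi^g_{0,b_{\max}}$. By (10) and Cauchy–Schwarz, its probability under $\Pi^f_{0,b_{\max}}$ is at most

$$e^{6\sigma-17d/4}\le e^{-11d/4}<1/10 .$$

The two errors add up to less than $1/5$. ∎

## C Investigating the Example

In Section 5.3, $g$ is $2$-strongly convex. By Remark 5.3 we may take $c_\lambda=\min\{d,1/(2\lambda)\}$. Then

$$4c_\lambda\lambda^2|h|\le\tfrac\lambda4\|y\|^2\mathbf 1_S .$$

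The measure $\nu=\nu^g_\lambda$ is a product of one-dimensional ground state measures.

Let $\psi$ and $E$ be the ground state and ground energy of one $z$-coordinate. Testing with a cosine of half-width $(1+K\lambda)^{-1/2}$ gives $E\le4K(1+\lambda)$. The density is bounded pointwise by $\psi^2\le\|\psi\|\,\|\psi'\|\le\sqrt E$.

With $\kappa=(1+\lambda)K^2/16$, it follows that $\mathbb E\,e^{-\kappa z_1^2}\le(\pi E/\kappa)^{1/2}\le(64\pi/K)^{1/2}$. Chernoff's bound gives

$$\nu(S\mid y)\le e^{(1+\lambda)\|y\|^2/4}\,(64\pi/K)^{d/4}.$$

Each $y_i$ is centered, bounded by one and $2\lambda$-strongly log-concave. For $\lambda>0$ it is therefore subgaussian with variance proxy $1/(2\lambda)$. This gives $\mathbb E\,e^{\lambda y_i^2/2}\le\sqrt2$, which also holds for $\lambda=0$. Consequently,

$$\mathbb E_\nu e^{4c_\lambda\lambda^2|h|}\le1+\Big(\frac{64\pi}K\Big)^{d/4}\big(\sqrt2\,e^{1/4}\big)^{d/2}=1+\Big(\frac{128\pi\sqrt e}K\Big)^{d/4}\le2 .$$

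Both norms in (4) with $p=q=4$ are at most $2^{1/4}$, so $M=\sqrt2$ is valid. ∎
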